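\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator\conv{conv}
\DeclareMathOperator\ri{ri}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\diam{diam}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\tr}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\norm}[1]{\|#1\|}

\title{No-Regret Learnability on Curved Sets\\ When the Opponent's Moves Are Hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online linear optimization, a curved decision set yields $O(\log T)$ regret when the convex hull of the opponent's moves avoids the origin, and the value of the game depends on these moves only through their convex hull. We ask for which sets of moves the fast rate survives if the player is told nothing but his own loss. The answer is a dichotomy. Either the value of the game is exactly unchanged at every horizon, or it is multiplied by a factor that tends to infinity. The first case occurs if and only if every random move can be recovered almost surely from its projection, for a dense set of the directions in which the player may want to play. This covers all sets whose typical projections have length zero, as well as some sets of full Hausdorff dimension. In the second case the regret is $\sqrt{T}$, up to a logarithmic factor, if the set is semialgebraic. The same rate holds for every set of positive volume in dimension at least three. In general, every exponent between $0$ and $1/2$ occurs, for a single decision set and a single convex hull.
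\end{abstract}

\section{Introduction}

An online linear game is specified by a compact convex set $\cF \subset \R^d$ and a compact set $\cZ \subset \R^d$, with $d \geq 2$. In each of $T$ rounds, the player selects $f_t \in \cF$, the opponent selects $z_t \in \cZ$, and the player pays $z_t^\tr f_t$. His regret is:
\[
r_T = \sum_{t=1}^T z_t^\tr f_t - \min_{f \in \cF} \sum_{t=1}^T z_t^\tr f .
\]
If $z_t$ is disclosed after each round, the value of the game is:
\[
R_T(\cZ,\cF) = \inf_{f_1 \in \cF} \sup_{z_1 \in \cZ} \cdots \inf_{f_T \in \cF} \sup_{z_T \in \cZ} r_T .
\]
Flajolet and Jaillet \cite{FJ} study how the two sets determine the growth of $R_T$. They show that $R_T$ depends on $\cZ$ only through $K = \conv(\cZ)$, that it is $0$ or $\Omega(\sqrt{T})$ when $\cF$ is a polyhedron, and that it is $O(\log T)$ when $\cF$ is curved and $0 \notin K$.

Does the player need to see the opponent's moves in order to profit from curvature? Suppose that he only observes the number $o_t = z_t^\tr f_t$, which is known as bandit feedback. A strategy now consists of a random seed $\omega$ and of Borel maps $f_t = f_t(\omega, o_1, \dots, o_{t-1})$, and the value becomes:
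\[
V_T(\cZ,\cF) = \inf_{\text{strategies}} \ \sup_{z_1, \dots, z_T \in \cZ} \E[r_T].
\]
We always have $V_T \geq R_T$, since a player who knows $z_1, \dots, z_{t-1}$ can play $\E[f_t]$. We also always have $V_T = O(\sqrt{T \log T})$, see \cite{BCK}. On a polyhedron, hiding the moves thus has little effect on the rate. On a curved set, the whole range from $\log T$ to $\sqrt{T}$ is at stake. Unless we say otherwise, we work under the following assumption.

\begin{assumption}\label{ass}
$\cZ$ spans $\R^d$ and $0 \notin K$. The set $\cF$ contains $0$ in its interior, and its boundary is $C^2$ with positive Gauss curvature.
\end{assumption}
The spanning condition is only a normalization, as we can project $\cF$ onto the span of $\cZ$. For $m \neq 0$, let $\phi(m)$ be the unique minimizer of $m^\tr f$ over $\cF$. The directions that matter to the player are:
\[
\cU = \Big\{ \frac{\phi(m)}{\norm{\phi(m)}} \;\Big|\; m \text{ in the relative interior of } K \Big\}.
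\]
They form a non-empty open subset of the unit sphere.

\paragraph{Contributions.}
Unlike $R_T$, the value $V_T$ depends on the fine structure of $\cZ$, through its projections in the directions of $\cU$. We prove that:
\begin{enumerate}
\item Either $V_T = R_T$ for every $T$, or $V_T / \log T \to \infty$. Equality holds if and only if, for every random variable $Z$ in $\cZ$, the directions $u$ such that $u^\tr Z$ determines $Z$ almost surely are dense in $\cU$ (Theorems \ref{thm-super} and \ref{thm-equal}). In particular, a bound $V_T = O(\log T)$ with any constant already implies that the two values coincide at all horizons.
\item When $\cZ$ is semialgebraic, either $V_T = R_T$ for every $T$ or $V_T = \Omega(\sqrt{T})$, and an elementary test tells which (Theorem \ref{thm-semi}).
\item When $d \geq 3$, every $\cZ$ of positive volume gives $V_T = \Omega(\sqrt{T})$, even if it is totally disconnected (Theorem \ref{thm-volume}). Positive volume cannot be weakened to full Hausdorff dimension.
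\item When $\cF$ is the unit disk and $K$ is a fixed rectangle, $V_T$ can be $T^{\alpha + o(1)}$ for any $\alpha \in (0,1/2)$, and $V_T/\log T$ can tend to infinity arbitrarily slowly (Theorem \ref{thm-rates}). Hence the gap in the first result cannot be widened.
\end{enumerate}

\subsection{Applications}
In the following examples $\cF$ is the Euclidean unit ball, and $R_T = O(\log T)$.

\paragraph{Network games.}
In a game described in \cite{FJ}, the player sets weights on the arcs of a graph and the opponent selects a path. Consider simple paths between two given nodes, and assume that there are at least two of them. The set $\cZ$ of their incidence vectors is finite, so $V_T = R_T$. Now let the opponent also select the amount that he ships, in an interval $[1, 1+\delta]$. For distinct paths $x$ and $x'$, the function $m \mapsto m^\tr(x - x')$ is positive at $x$ and negative at $x'$, so it vanishes at some $m$ in the relative interior of $K$. There, $m^\tr x = m^\tr x' > 0$, and the segments generated by $x$ and $x'$ project onto the same interval. By Theorem \ref{thm-arcs}, $V_T = \Omega(\sqrt{T})$ for every $\delta > 0$.

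\paragraph{Costs driven by one parameter.}
Let $\cZ = \{(s, 1/s) \mid a \leq s \leq b\}$ with $0 < a < b$. The function $m_1 s + m_2/s$ has a single turning point, at $\sqrt{m_2/m_1}$. This point ranges over $(1/b, 1/a)$ as $m$ ranges over the interior of $K$. By Theorem \ref{thm-semi}, $V_T = \Omega(\sqrt{T})$ if $a < 1 < b$, and $V_T = R_T$ otherwise.

\paragraph{Convex sets of moves.}
If $\cZ$ is convex and is not a segment, it contains a triangle, on which some $u \in \cU$ is not constant. Theorem \ref{thm-arcs}, applied to two parallel segments in this triangle, gives $V_T = \Omega(\sqrt{T})$. Thus, replacing a finite set by its convex hull, which leaves $R_T$ unchanged, usually takes $V_T$ from $\log T$ to $\sqrt{T}$.

\subsection{Related work}
The fast rates of \cite{FJ} were refined and extended by Huang et al.\ \cite{HLGS} and by Tsuchiya and Ito \cite{TI}, among others, for a player who sees the loss vector or a gradient. The comparison between $V_T$ and $R_T$ goes back to Dani et al.\ \cite{DHK} and has mostly concerned the dependence on $d$.

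The closest work is that of Shamir \cite{Shamir}. He observes that, when $\cZ$ is finite, the player can perturb his move slightly, read $z_t$ in the digits of $o_t$, and run a full-information algorithm. He also proves $\sqrt{T}$ lower bounds for Gaussian losses. Theorem \ref{thm-equal} builds on his simulation idea. We extend it to sets on which no projection needs to be injective, and we show that no method at all gives logarithmic regret on the remaining sets.

Our lower bounds exploit the fact that the best move can be uninformative. This mechanism is due to Rusmevichientong and Tsitsiklis \cite{RT} for the sphere with additive Gaussian noise, and Keskin and Zeevi \cite{KZ} combine it with the van Trees inequality in dynamic pricing. Mayo \cite{Mayo} masks a perturbation on the Euclidean ball by varying the length of the loss vectors. In these arguments the noise is given or is freely designed. Here the opponent has to find it inside a prescribed set, which may contain no curve.

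Finite partial-monitoring games have four possible rates \cite{BFPRS}. With infinitely many outcomes, Lattimore \cite{Lattimore} obtains every exponent in $[1/2,1]$ and characterizes the regret, up to subpolynomial factors, by an information ratio; see also \cite{FRSS}. Results at this resolution do not distinguish the two sides of our dichotomy.

Finally, almost surely injective projections are studied in geometric measure theory by Bara\'nski et al.\ \cite{BGS} and by Tasso \cite{Tasso}, to whom Lemma \ref{lem-null} is due. We are not aware of an earlier link between this subject and regret. The Appendix contains the proofs.

\paragraph{Notations.}
We write $\norm{x}$ for the Euclidean norm, $\bar x = x/\norm{x}$ for the direction of $x \neq 0$, and $\Sph$ for the unit sphere. The relative interior of $K$ is $\ri(K)$, the Lebesgue measure of $A$ is $|A|$, and $\cP(\cZ)$ is the set of Borel probability measures on $\cZ$. The positive constants $c$ and $C$ may change from line to line. They may depend on the game, but never on $T$.

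\section{Lower bounds}

All our opponents draw their moves independently from a distribution $(1 + \theta g)p$, where $\theta$ is a small unknown parameter. We choose $p$ and $g$ so that $\theta$ shifts the mean but leaves one projection unchanged.

\begin{definition}
Let $p \in \cP(\cZ)$, $Z \sim p$, and let $g : \cZ \to [-1,1]$ be a Borel function. Set:
\[
v = \E[g(Z) Z], \qquad J(f) = \E\big[ \, \E[g(Z) \mid f^\tr Z]^2 \, \big] \quad \text{for } f \in \R^d .
\]
The pair $(p,g)$ is blind at $u_0 \in \Sph$ if $v \neq 0$ and $J(u_0) = 0$.
\end{definition}
For a blind pair, $\E[g(Z)] = 0$ and $u_0^\tr v = 0$. The number $J(f) \in [0,1]$ is the Fisher information about $\theta$, at $\theta = 0$, that the player gains by playing $f$. It is unchanged when $f$ is multiplied by a non-zero scalar. If the best response points in the blind direction, the player has to pay for this information.

\begin{lemma}\label{lem-tool}
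Let $p \in \cP(\cZ)$ have mean $m$, let $f_0 = \phi(m)$, and let $(p,g)$ be blind at $\bar f_0$ with $\norm{v} \geq v_0 > 0$. Suppose that, for some $a > 0$ and $\epsilon \in (0,1/2]$:
\begin{equation}\label{eq-J}
J(f) \leq a \big( 1 + \norm{f - f_0}^2/\epsilon^2 \big) \quad \text{for all } f \in \cF .
\end{equation}
Then, for a constant $c > 0$ that depends only on $\cZ$, $\cF$, and $v_0$:
\[
V_T \geq c \sum_{t=1}^T \frac{1}{\epsilon^{-2}(1 + a V_T) + a t}
\qquad \text{and} \qquad
V_T \geq c \min(1/a, \, T \epsilon^2).
\]
\end{lemma}
The opponent can steer the mean to any point of $\ri(K)$ by mixing in other moves. This removes the constraint on the mean.

\begin{lemma}\label{lem-modulus}
Let $(p,g)$ be blind at some $u_0 \in \cU$.
\begin{enumerate}
\item If $J(u) \to 0$ as $u \to u_0$ in $\Sph$, then $V_T/\log T \to \infty$.
\item If $J(u) = O(\norm{u - u_0}^\gamma)$ as $u \to u_0$ in $\Sph$, with $\gamma \in (0,2]$, then $V_T = \Omega(T^{\gamma/(2+\gamma)})$.
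\end{enumerate}
\end{lemma}
Continuity is the crux. Two points with the same projection on $u_0$ always give a blind pair, but almost every rotation of $u_0$ tells them apart. We now identify the only obstacle to finding a blind pair with a continuous $J$.

\begin{definition}\label{def-dec}
A direction $u \in \Sph$ decodes $p \in \cP(\cZ)$ if there is a Borel map $D : \R \to \R^d$ such that $D(u^\tr Z) = Z$ almost surely for $Z \sim p$. The set $\cZ$ is decodable on an open set $W \subseteq \Sph$ if, for every $p \in \cP(\cZ)$, the directions that decode $p$ are dense in $W$.
\end{definition}

\begin{theorem}\label{thm-super}
If $\cZ$ is not decodable on $\cU$, then $V_T/\log T \to \infty$.
\end{theorem}
The hypothesis carries no regularity. Continuity comes from the Baire category theorem: the error made in predicting a function of $Z$ from $u^\tr Z$ is upper semicontinuous in $u$, hence continuous at a generic $u$. To get a rate, we need more information on $\cZ$. The simplest case is that of two arcs, one hidden behind the other.

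\begin{theorem}\label{thm-arcs}
Suppose that there are $u_0 \in \cU$, a non-empty open interval $I$, and $C^1$ maps $z^+, z^- : I \to \cZ$ such that $u_0^\tr z^+(s) = u_0^\tr z^-(s) = s$ and $z^+(s) \neq z^-(s)$ for all $s \in I$. Then $V_T = \Omega(\sqrt{T})$.
\end{theorem}
A set of positive volume need not contain an arc, nor carry a smooth density. Nevertheless, integration along hyperplanes provides enough smoothing.

\begin{theorem}\label{thm-volume}
Suppose that $|\cZ| > 0$. Then $V_T = \Omega(\sqrt{T})$ if $d \geq 3$, and $V_T = \Omega(T^{1/3})$ if $d = 2$.
\end{theorem}
It is classical that almost all projections of such a set are regular. This is not sufficient here, because the player is free to pick exceptional directions. The proof finds a direction $u_0$ at which the required estimate holds for all nearby $u$.

\section{Upper bounds}

In Definition \ref{def-dec}, both the direction and the map $D$ depend on the distribution of the opponent's move. A separation argument removes this dependence, at the price of randomization and of an arbitrarily small error.

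\begin{lemma}\label{lem-uniform}
Let $\cZ$ be any compact set that is decodable on a non-empty open set $W \subseteq \Sph$, and let $\delta > 0$. There is a finitely supported distribution over pairs $(u,D)$, with $u \in W$ and $D : \R \to \R^d$ continuous, such that $\E \norm{D(u^\tr z) - z} \leq \delta$ for all $z \in \cZ$.
\end{lemma}

\begin{theorem}\label{thm-equal}
We have $V_T = R_T$ for every $T$ in each of the following cases:
\begin{enumerate}
\item Assumption \ref{ass} holds and $\cZ$ is decodable on $\cU$,
\item $\cF$ is any compact convex set that spans $\R^d$, and $\cZ$ is any compact set that is decodable on $\Sph$.
\end{enumerate}
\end{theorem}
Since $R_T = O(\log T)$ under Assumption \ref{ass}, Theorems \ref{thm-super} and \ref{thm-equal} combine into:
\[
V_T = O(\log T) \iff \cZ \text{ is decodable on } \cU \iff V_T = R_T \text{ for all } T .
\]
As in \cite{Shamir}, the strategy relies on exact observations, and we make no claim about its practicality. The lower bounds hold in spite of exact observations.

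The second case also applies to the piecewise linear losses of \cite{FJ}. Let $\ell(z,f) = \max_{k \leq n} a_k(z)^\tr (f,1)$, where $\cF$ has non-empty interior and all the $a_k(z)$ lie in a compact set $\mathcal{A} \subset \R^{d+1}$ that is decodable on the unit sphere. Run the strategy of Theorem \ref{thm-equal} for the game $(\mathcal{A}, \cF \times \{1\})$. The active piece now depends on $f_t$, but its decoding error is at most the sum of the errors for the $n$ pieces, whose expectation is arbitrarily small. The regret for $\ell$ is at most the regret for the active pieces. So the value of the game with loss $\ell$ and bandit feedback is at most $R_T(\mathcal{A}, \cF \times \{1\})$.

Decodable sets can be much larger than finite sets.

\begin{lemma}[Adapted from \cite{Tasso}]\label{lem-null}
Let $\cZ$ be any compact set such that $|\{u^\tr z \mid z \in \cZ\}| = 0$ for almost every $u \in \Sph$. Then $\cZ$ is decodable on $\Sph$.
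\end{lemma}
This applies to every set of zero length, that is, of zero one-dimensional Hausdorff measure. By the Besicovitch--Federer theorem \cite[Theorem 18.1]{Mattila}, it also applies to every purely unrectifiable set of finite length, such as the four-corner Cantor set.

There are even decodable sets of dimension $d$. Given countably many non-zero linear forms $\psi_k$ on $\R^d \times \R^d$, Yavicoli \cite[Theorem A]{Yavicoli} constructs a compact subset of $\R^d$ of Hausdorff dimension $d$ in which $\psi_k(z,z') \neq 0$ for all $k$ and all $z \neq z'$. Take $\psi_k(z,z') = u_k^\tr (z - z')$ with $(u_k)$ dense in $\Sph$, and translate the set far from the origin. Each $u_k$ then decodes every distribution, so $V_T = R_T$. Thus Theorem \ref{thm-volume} fails if positive volume is replaced by full dimension.

For sets defined by polynomial inequalities, only two regimes are possible. Call $s \in \R$ ambiguous for $u$ if at least two points $z \in \cZ$ satisfy $u^\tr z = s$.

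\begin{theorem}\label{thm-semi}
Suppose that $\cZ$ is semialgebraic. If every $u \in \cU$ has finitely many ambiguous values, then $V_T = R_T$ for every $T$. Otherwise, $V_T = \Omega(\sqrt{T})$.
\end{theorem}

For general sets, the gap between these regimes fills up. Let $\cF$ be the unit disk and let $K = [-1,1] \times [1/3, 2/3]$, so that $R_T = \Theta(\log T)$ by \cite[Theorem 5]{FJ}. The four corners of $K$ give $V_T = R_T$, and its two vertical sides give $V_T = \Omega(\sqrt{T})$. We interpolate by cutting small gaps in these sides. Each gap lets the player occasionally rule out one side.

\begin{theorem}\label{thm-rates}
Let $\cF$ be the unit disk and $K = [-1,1] \times [1/3,2/3]$.
\begin{enumerate}
\item For every $\alpha \in (0,1/2)$, there is a compact set $\cZ$ with $\conv(\cZ) = K$ such that $V_T = \Omega(T^\alpha/\log^2 T)$ and $V_T = O(T^\alpha \log T)$.
\item For every sequence $b_T \to \infty$, there is a compact set $\cZ$ with $\conv(\cZ) = K$ such that $V_T/\log T \to \infty$ and $V_T = O(b_T \log T)$.
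\end{enumerate}
\end{theorem}

\paragraph{Planar sets of positive area.}
For $d \geq 3$, Theorem \ref{thm-volume} matches the general upper bound up to a factor $\sqrt{\log T}$. For $d = 2$ it leaves a gap. We do not know whether a planar set of positive area can have $V_T = O(T^\alpha)$ with $\alpha < 1/2$. By Theorem \ref{thm-arcs}, such a set would have empty interior.

\section{Appendix: proofs}

We use two standard facts about convex bodies with a $C^2$ boundary of positive curvature \cite[Sections 2.5 and 3.2]{Schneider}. First, $\phi$ restricts to a $C^1$ diffeomorphism from $\Sph$ onto $\partial \cF$. Second, there is $\varrho > 0$ such that, for all $m \neq 0$, $\cF$ lies in the ball of radius $\varrho$ centered at $\phi(m) + \varrho \bar m$. As $0 \notin K$ and $0$ is interior to $\cF$, we get, for $m, m' \in K$ and $f \in \cF$:
\begin{gather}
m^\tr (f - \phi(m)) \geq c \norm{f - \phi(m)}^2, \qquad m^\tr \phi(m) \leq -c, \label{eq-growth}\\
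c \norm{\bar m - \bar m'} \leq \norm{\phi(m) - \phi(m')} \leq C \norm{m - m'} . \label{eq-lip}
\end{gather}
The map $m \mapsto \phi(m)/\norm{\phi(m)}$ is a homeomorphism of $\Sph$. The affine hull of $K$ is either $\R^d$ or a hyperplane that avoids $0$, so the directions of the points of $\ri(K)$ form an open set. Therefore $\cU$ is open.

We also recall the argument of \cite{FJ} for $R_T = O(\log T)$. With $m_t = \frac1t \sum_{s \leq t} z_s$, Follow-The-Leader plays $\phi(m_{t-1})$. Its regret is at most $C + \sum_{t \geq 2} z_t^\tr (\phi(m_{t-1}) - \phi(m_t))$, which is $O(\log T)$ by \eqref{eq-lip}.

Finally, if $z \mapsto u^\tr z$ is injective on a Borel set of full $p$-measure, then $u$ decodes $p$. Indeed, an injective Borel map has a Borel image and a Borel inverse (Lusin--Souslin).

\subsection{Proof of Lemma \ref{lem-tool}}
Here the constants depend only on $\cZ$, $\cF$, and $v_0$. Fix a strategy, and let $V$ be its worst-case expected regret. Draw $\theta$ with density $\epsilon^{-1} \cos^2(\pi \theta/(2\epsilon))$ on $[-\epsilon, \epsilon]$. This density has Fisher information $\pi^2/\epsilon^2$. Given $\theta$, draw the moves independently from $(1 + \theta g)p$, whose mean is $m_\theta = m + \theta v \in K$. Comparing the player with $\phi(m_\theta)$ and using \eqref{eq-growth}:
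\begin{equation}\label{eq-S}
V \geq \sum_{t=1}^T \E[m_\theta^\tr (f_t - \phi(m_\theta))] \geq c \sum_{t=1}^T \E \norm{f_t - \phi(m_\theta)}^2 .
\end{equation}

We first turn $f_t$ into an estimator of $\theta$. Since $v \perp f_0$, the parallelogram spanned by $m_\theta$ and $m_{\theta'}$ has area at least $|\theta - \theta'| \, \norm{v} \, |m^\tr \bar f_0| \geq c |\theta - \theta'|$. The distance between two unit vectors is at least the sine of their angle, so \eqref{eq-lip} gives:
\begin{equation}\label{eq-bilip}
c |\theta - \theta'| \leq \norm{\phi(m_\theta) - \phi(m_{\theta'})} \leq C |\theta - \theta'| .
\end{equation}
Let $\hat\theta_t$ be the smallest minimizer of $\theta' \mapsto \norm{f_t - \phi(m_{\theta'})}$ on $[-\epsilon,\epsilon]$. Then $|\hat\theta_t - \theta| \leq C \norm{f_t - \phi(m_\theta)}$.

Next we bound the information available to the player. Let $G(f,o) \in [-1,1]$ be a jointly Borel version of $\E_p[g(Z) \mid f^\tr Z = o]$. One can take the upper limit of the averages of $g$ over the slabs $\{|f^\tr z - o| \leq 1/n\}$, with $0/0 = 0$. Given $\theta$, the law of $(\omega, o_1, \dots, o_{t-1})$ has density $\prod_{s<t} (1 + \theta G(f_s,o_s))$ with respect to its law for $\theta = 0$. This density is a polynomial in $\theta$, bounded away from $0$. The score is:
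\[
\sum_{s<t} \frac{G(f_s,o_s)}{1 + \theta G(f_s,o_s)} .
\]
Given $\theta$ and the past, its $s$-th term has mean $\E_p[g(Z)] = 0$ and second moment at most $2J(f_s)$. By \eqref{eq-bilip}, $\norm{f_s - f_0}^2 \leq 2\norm{f_s - \phi(m_\theta)}^2 + C\epsilon^2$. Using \eqref{eq-J} and \eqref{eq-S}, the Fisher information averaged over $\theta$ is at most:
\[
2 \sum_{s<t} \E[J(f_s)] \leq C (a t + a \epsilon^{-2} V).
\]
The van Trees inequality \cite{GL} states that the mean squared error of any estimator is at least the inverse of the sum of this average and of the Fisher information of the prior. Hence:
\[
\E \norm{f_t - \phi(m_\theta)}^2 \geq c \, \E[(\hat\theta_t - \theta)^2] \geq \frac{c}{\epsilon^{-2}(1 + aV) + at} .
\]
Inserting this in \eqref{eq-S} and letting $V$ decrease to $V_T$ proves the first bound. For the second, either $V_T \geq 1/a$, or the first bound gives $V_T \geq cT/(2\epsilon^{-2} + aT)$.

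\subsection{Proof of Lemma \ref{lem-modulus}}
Choose $m \in \ri(K)$ such that $f_0 = \phi(m)$ has direction $u_0$. For small $\lambda > 0$, the point $(m - \lambda \E_p[Z])/(1-\lambda)$ lies in $K$, so it is the mean of some $q \in \cP(\cZ)$. Set $\tilde p = \lambda p + (1-\lambda) q$ and $\tilde g = \lambda g \, dp/d\tilde p$. Then $\tilde p$ has mean $m$, $|\tilde g| \leq 1$, and $\tilde v = \lambda v$. For a given $f$, let $\psi = \E_{\tilde p}[\tilde g(Z) \mid f^\tr Z]$. As $\psi$ is a function of $f^\tr Z$ and $\lambda p \leq \tilde p$:
\[
\tilde J(f) = \E_{\tilde p}[\psi \tilde g] = \lambda \E_p[\psi g] \leq \lambda \sqrt{J(f) \, \E_p[\psi^2]} \leq \sqrt{\lambda J(f) \tilde J(f)} .
\]
So $\tilde J \leq J$, and we may assume that $p$ has mean $m$. Note that $J(0) = 0$, that $J \leq 1$, and that $\norm{\bar f - u_0} \leq 2\norm{f - f_0}/\norm{f_0}$ for $f \neq 0$.

For the first claim, fix $a > 0$, and take $\delta > 0$ such that $J(f) \leq a$ when $\norm{f - f_0} \leq \delta$. Then \eqref{eq-J} holds with $\epsilon = \min(1/2, \delta\sqrt{a})$. For each $T$, either $V_T \geq \sqrt{T}$, or Lemma \ref{lem-tool} gives:
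\[
V_T \geq c \sum_{t=1}^T \frac{1}{\epsilon^{-2}(1 + a\sqrt{T}) + at} = \Big( \frac{c}{2a} + o(1) \Big) \log T .
\]
Thus $\liminf V_T/\log T \geq c/(2a)$, where $c$ does not depend on $a$. Now let $a \to 0$.

For the second claim, we have $J(f) \leq C \norm{f - f_0}^\gamma \leq C \epsilon^\gamma (1 + \norm{f - f_0}^2/\epsilon^2)$ for all $f \in \cF$ and $\epsilon > 0$. Apply Lemma \ref{lem-tool} with $a = C\epsilon^\gamma$ and $\epsilon = T^{-1/(2+\gamma)}$.

\subsection{Proof of Theorem \ref{thm-super}}
There are $p \in \cP(\cZ)$ and a non-empty open set $W \subseteq \cU$ such that no $u \in W$ decodes $p$. Let $P_u$ be the conditional expectation given $u^\tr Z$, viewed as an orthogonal projection in $L^2(p)$. For $h \in L^2(p)$, define:
\[
e_h(u) = \norm{h - P_u h}_{L^2(p)} = \inf_{\psi} \norm{h(Z) - \psi(u^\tr Z)}_{L^2(p)},
\]
where $\psi$ ranges over the continuous functions with compact support. As an infimum of continuous functions of $u$, $e_h$ is upper semicontinuous. Its points of continuity therefore form a residual subset of $\Sph$. By the Baire category theorem, some $u_0 \in W$ is a point of continuity of $e_h$ for all $h$ in a countable dense subset of $L^2(p)$. Since $\sup_u |e_h(u) - e_{h'}(u)| \leq \norm{h - h'}_{L^2(p)}$, it is a point of continuity for all $h \in L^2(p)$.

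As $u_0$ does not decode $p$, there is a coordinate $Z_i$ such that $g = Z_i - P_{u_0} Z_i$ is non-zero in $L^2(p)$. This function is bounded, $P_{u_0} g = 0$, and $\E[g Z_i] = \E[g^2] > 0$. After rescaling $g$, the pair $(p,g)$ is blind at $u_0$. Moreover, as $u \to u_0$:
\[
J(u) = \E[g^2] - e_g(u)^2 \longrightarrow \E[g^2] - e_g(u_0)^2 = 0 .
\]
The first part of Lemma \ref{lem-modulus} applies.

\subsection{Proof of Theorem \ref{thm-arcs}}
Replace $I$ by a compact subinterval on which some coordinate of $z^+ - z^-$ does not vanish. Let $b : \R \to [0,1]$ be a non-zero smooth function supported in the interior of $I$. Let $p$ be the law of $z^\sigma(S)$, where the sign $\sigma$ and the point $S \in I$ are uniform and independent. The two arcs are disjoint, so we can set $g(z^\pm(s)) = \pm b(s)$, and $g = 0$ elsewhere. The pair $(p,g)$ is blind at $u_0$.

Let $\delta = \norm{u - u_0}$ be small. The maps $\psi_\pm(s) = u^\tr z^\pm(s)$ are within $O(\delta)$ of the identity in $C^1(I)$. Hence the functions $b_\pm = (b/\psi_\pm') \circ \psi_\pm^{-1}$, extended by $0$, are uniformly within $O(\delta)$ of $b$. The image of the signed measure $gp$ under $z \mapsto u^\tr z$ has density $(b_+ - b_-)/(2|I|) = O(\delta)$. Wherever this density is non-zero, the density of $u^\tr Z$ is at least $1/(4|I|)$. So $\E[g(Z) \mid u^\tr Z] = O(\delta)$ uniformly, and $J(u) = O(\delta^2)$. Apply Lemma \ref{lem-modulus} with $\gamma = 2$.

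\subsection{Proof of Theorem \ref{thm-volume}}
Let $\gamma = \min(d-1, 2)$. For a bounded real Borel function $w$ with compact support, let $\pi_u w(s)$ be the integral of $w$ over the hyperplane $\{u^\tr z = s\}$, and let $A_u w(z) = \pi_u w(u^\tr z)$. We claim that, for almost every $u_0 \in \Sph$, there is a constant $C$ such that:
\begin{equation}\label{eq-claim}
\int_{\cZ} (A_u w - A_{u_0} w)^2 \leq C \norm{u - u_0}^\gamma \quad \text{for all } u \in \Sph \text{ with } \norm{u - u_0} \leq 1 .
\end{equation}

We first derive the theorem from this claim. Let $p$ be uniform on $\cZ$, $w_0 = 1_{\cZ}$, and $w_1(z) = z_1 1_{\cZ}(z)$, where $z_1$ is the first coordinate of $z$. Define the bounded functions:
\[
g_u(z) = z_1 A_u w_0(z) - A_u w_1(z).
\]
Almost surely, $A_u w_0(Z) > 0$ and $g_u(Z) = A_u w_0(Z) \, (Z_1 - \E[Z_1 \mid u^\tr Z])$. So $\E[g_u(Z) \mid u^\tr Z] = 0$ for every $u$. Since $\cU$ is open, we can choose $u_0 \in \cU$, not parallel to the first axis, such that \eqref{eq-claim} holds for $w_0$ and $w_1$. By Fubini's theorem, $Z_1$ is not almost surely a function of $u_0^\tr Z$, so:
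\[
\E[g_{u_0}(Z) Z_1] = \E\big[ A_{u_0} w_0(Z) \, (Z_1 - \E[Z_1 \mid u_0^\tr Z])^2 \big] > 0 .
\]
Thus $(p,g)$ is blind at $u_0$ when $g$ is a small multiple of $g_{u_0}$. Subtracting $g_u$ inside the conditional expectation yields $J(u) \leq C \, \E[(g_{u_0}(Z) - g_u(Z))^2] \leq C \norm{u - u_0}^\gamma$. Lemma \ref{lem-modulus} gives the exponent $\gamma/(2+\gamma)$, which is $1/3$ for $d = 2$ and $1/2$ for $d \geq 3$.

We now prove \eqref{eq-claim}. Let $\hat w$ be the Fourier transform of $w$, so that the Fourier transform of $\pi_u w$ is $r \mapsto \hat w(ru)$. For a smooth function $h$, write:
\[
h^*(\xi) = \sup_{\norm{\zeta} \leq 1} \big( |h(\xi + \zeta)| + \norm{\nabla h(\xi + \zeta)} \big),
\]
and let $M = \hat w^*$, which is bounded. Since $w$ has compact support, $\hat w = \hat w * \chi$ for some Schwartz function $\chi$. Then $M \leq |\hat w| * \chi^*$ with $\chi^*$ integrable, so $M \in L^2(\R^d)$. In polar coordinates, this says that $Q(u) = \int_0^\infty M(ru)^2 r^{d-1} dr$ is integrable on $\Sph$. By Lebesgue's differentiation theorem, almost every $u_0$ satisfies:
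\begin{equation}\label{eq-typical}
Q(u_0) < \infty \qquad \text{and} \qquad \sup_{\delta > 0} \ \delta^{1-d} \int_{\{u' \in \Sph \, : \, \norm{u' - u_0} \leq \delta\}} Q < \infty .
\end{equation}
Fix such a $u_0$. As $\gamma \leq d - 1$ and $M$ is bounded, $B = \int_0^\infty r^\gamma M(r u_0)^2 dr$ is finite.

Take any $u$ with $0 < \delta = \norm{u - u_0} \leq 1$. As $\gamma \leq 2$:
\begin{align*}
|\hat w(ru) - \hat w(ru_0)|^2 &\leq (r\delta)^2 M(ru_0)^2 \leq (r\delta)^\gamma M(ru_0)^2 && \text{for } 0 \leq r \leq 1/\delta, \\
|\hat w(ru_0)|^2 &\leq (r\delta)^\gamma M(ru_0)^2 && \text{for } r > 1/\delta .
\end{align*}
It remains to bound $\hat w(ru)$ for $r > 1/\delta$. Consider the tube $\Gamma = \{ ru + \zeta \mid r > 1/\delta, \ \zeta \perp u, \ \norm{\zeta} \leq 1 \}$. On this tube, $|\hat w(ru)| \leq M(ru + \zeta)$. Moreover, the direction of any point of $\Gamma$ is within $2\delta$ of $u$, hence within $3\delta$ of $u_0$. By \eqref{eq-typical}:
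\[
\int_{1/\delta}^\infty |\hat w(ru)|^2 dr \leq C \int_\Gamma M^2 \leq C \delta^{d-1} \leq C \delta^\gamma .
\]
Negative values of $r$ are handled by conjugation. Set $h = \pi_{u_0} w$. Plancherel's theorem gives:
\begin{equation}\label{eq-two}
\norm{\pi_u w - h}_{L^2(\R)}^2 \leq C \delta^\gamma
\qquad \text{and} \qquad
\norm{h(\cdot + \tau) - h}_{L^2(\R)}^2 \leq C B |\tau|^\gamma \quad \text{for } \tau \in \R,
\end{equation}
where the second bound uses $|e^{ir\tau} - 1|^2 \leq 4 |r\tau|^\gamma$. Finally, write:
\[
A_u w(z) - A_{u_0} w(z) = (\pi_u w - h)(u^\tr z) + \big( h(u^\tr z) - h(u_0^\tr z) \big).
\]
Since $\cZ$ is bounded, the square of the first term has integral $O(\delta^\gamma)$ over $\cZ$. For the second term, integrate first along the lines parallel to $u + u_0$ that meet $\cZ$. On such a line, $(u - u_0)^\tr z$ is a constant $\tau = O(\delta)$, while $u_0^\tr z$ increases at rate at least $1/2$. The second bound in \eqref{eq-two} then gives $O(\delta^\gamma)$ as well, which proves \eqref{eq-claim}.

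\subsection{Proof of Lemma \ref{lem-uniform}}
In the space of continuous functions on $\cZ$, let $\mathcal{C}$ be the convex hull of the functions $z \mapsto \norm{D(u^\tr z) - z}$, for $u \in W$ and $D$ continuous. Let $\mathcal{O}$ be the open convex set of functions whose maximum is less than $\delta$. We must show that $\mathcal{C}$ meets $\mathcal{O}$.

Suppose that it does not. The theorems of Hahn--Banach and Riesz give a non-zero signed measure $p$ such that $\int \psi \, dp \leq \int \psi' dp$ for all $\psi \in \mathcal{O}$ and $\psi' \in \mathcal{C}$. Since $\mathcal{O}$ is stable under the subtraction of non-negative functions, $p$ is non-negative, and we normalize it to be a probability measure. Then $\E_p \norm{D(u^\tr Z) - Z} \geq \delta$ for all $u \in W$ and all continuous $D$. But some $u \in W$ decodes $p$, and the corresponding Borel map is a limit of continuous maps in $L^1$ of the law of $u^\tr Z$. This is a contradiction.

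\subsection{Proof of Theorem \ref{thm-equal}}
We only need to show that $V_T \leq R_T$. Fix $\delta > 0$ and a finite $\delta$-net $N \subseteq \cZ$. Take a deterministic full-information strategy whose regret is at most $R_T + \delta$ on every sequence in $N^T$. We claim that it can be chosen so that, for each of its moves $h$, the set:
\[
\{ \bar f \mid f \in \cF \setminus \{0\}, \ \norm{f - h} \leq \delta \}
\]
contains a non-empty open set $W_h$ on which $\cZ$ is decodable.

In the second case, the convex set $\{f \in \cF \mid \norm{f - h} \leq \delta\}$ has the same affine hull as $\cF$, so it contains $d$ linearly independent vectors. The directions of their convex combinations with positive weights form an open set, as required.

In the first case, let $(h', m)$ be a saddle point of $\min_{f \in \cF} \max_{z \in K} z^\tr (f - h)$. The value of this problem is at most $0$, so $z^\tr h' \leq z^\tr h$ for all $z \in \cZ$. Also, $h' = \phi(m)$. Replacing $h$ by $h'$ cannot increase the regret, so we may assume that $h \in \phi(K)$. The directions of $\{ f \in \partial\cF \mid \norm{f - h} < \delta \}$ form an open set. This set meets $\cU$, because $\ri(K)$ is dense in $K$ and $\phi$ is continuous. We take the intersection as $W_h$.

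The player now runs the full-information strategy on estimates $\hat z_1, \hat z_2, \ldots \in N$. When it recommends $h_t$, he draws a fresh pair $(u,D)$ from Lemma \ref{lem-uniform} applied to $W_{h_t}$. He plays a point $f_t \in \cF$ with direction $u$ and with $\norm{f_t - h_t} \leq \delta$. He computes $u^\tr z_t = o_t/\norm{f_t}$ and takes for $\hat z_t$ a point of $N$ closest to $D(u^\tr z_t)$. Then $\norm{\hat z_t - z_t} \leq 2\norm{D(u^\tr z_t) - z_t} + \delta$, so $\E\norm{\hat z_t - z_t} \leq 3\delta$. For all $f \in \cF$:
\[
z_t^\tr (f_t - f) \leq \hat z_t^\tr (h_t - f) + \delta \norm{z_t} + \diam(\cF) \norm{\hat z_t - z_t} .
\]
Summing over $t$, maximizing over $f$, and taking expectations gives $\E[r_T] \leq R_T + \delta + C T \delta$. Now let $\delta \to 0$.

\subsection{Proof of Lemma \ref{lem-null}}
We include a short proof for completeness. It uses the density argument of \cite[Chapter 9]{Mattila}. Fix $p \in \cP(\cZ)$, and let $A$ and $B$ be disjoint closed balls. Let $\nu_A^u$ and $\nu_B^u$ be the images under $z \mapsto u^\tr z$ of the restrictions of $p$ to $A$ and $B$. Define:
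\[
\Delta_u(s) = \liminf_{n \to \infty} \ n \, \nu_A^u([s - 1/n, s + 1/n]).
\]
For $z \in A$ and $z' \in B$, the directions $u$ with $|u^\tr(z - z')| \leq 1/n$ have measure at most $C/(n \dist(A,B))$. By Fatou's lemma and Fubini's theorem, $\int_{\Sph} \int \Delta_u \, d\nu_B^u \, du < \infty$. So, for almost every $u$, $\Delta_u$ is finite $\nu_B^u$-almost everywhere. On the other hand, for almost every $u$, the measure $\nu_A^u$ is singular, so $\Delta_u$ is infinite $\nu_A^u$-almost everywhere.

Hence, for almost every $u$, the projections of $A$ and $B$ become disjoint after we remove a $p$-null Borel set. Do this for the countably many pairs of disjoint balls with rational centers and radii. For almost every $u$, the projection is injective on what remains, so $u$ decodes $p$.

\subsection{Proof of Theorem \ref{thm-semi}}
Suppose that every $u \in \cU$ has finitely many ambiguous values. Let $Z$ and $Z'$ be independent with law $p \in \cP(\cZ)$. By Fubini's theorem, for almost every $u \in \cU$, the event $\{Z \neq Z', \ u^\tr Z = u^\tr Z'\}$ has probability $0$. For such a $u$, the restriction of $p$ to any hyperplane $\{u^\tr z = s\}$ is either zero or a point mass. After we remove one null set for each ambiguous value, the projection is injective. So $\cZ$ is decodable on $\cU$, and Theorem \ref{thm-equal} applies.

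Suppose now that some $u_0 \in \cU$ has infinitely many ambiguous values. They form a semialgebraic subset of $\R$, which must then contain an interval. By semialgebraic choice, there are semialgebraic maps $z^+$ and $z^-$ from this interval to $\cZ$ with $u_0^\tr z^\pm(s) = s$ and $z^+(s) \neq z^-(s)$. Semialgebraic maps of one variable are $C^1$ outside a finite set. Both facts can be found in \cite[Chapters 6 and 7]{vdD}. Theorem \ref{thm-arcs} applies on a subinterval.

\subsection{Proof of Theorem \ref{thm-rates}}
\paragraph{The sets.}
For $k \geq 1$, let $r_k = 2^{-k}$ and $d_k(y) = \dist(y, r_k \mathbb{Z})$. Given numbers $\eta_k \geq 0$ with $\sum_k \eta_k \leq 1/100$, define:
\[
G_k = \{ y \in \R \mid d_k(y) < \eta_k r_k \}, \qquad \cY = [1/3, 2/3] \setminus \bigcup_k G_k, \qquad \cZ = \{-1,1\} \times \cY .
\]
The set $G_k$ is open, has period $r_k$, and occupies a fraction $2\eta_k$ of each period. So $\cY$ is compact and $|\cY| > 0$. Since $d_k(1/3) = d_k(2/3) = r_k/3$, both endpoints belong to $\cY$, and $\conv(\cZ) = K$. We write the opponent's moves as $z = (x,y)$.

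For the first claim, define $\gamma \in (0,2)$ and $\beta > 0$ by:
\[
\alpha = \frac{\gamma}{2+\gamma}, \qquad \gamma = \min\Big( \beta, \frac{2\beta}{1+\beta} \Big),
\]
and take $\eta_k = c_\beta r_k^\beta$ with $c_\beta \in (0,1]$ small enough. For the second claim, choose $k_1 < k_2 < \cdots$ such that $b_T \geq 2^j$ whenever $T \geq 4^{k_j}$. Take $\eta_{k_j} = 2^{-j}/100$, and $\eta_k = 0$ for the other indices.

\paragraph{Two unbiased estimators.}
Let $f(\lambda) = -(\lambda,1)/\sqrt{1+\lambda^2}$. Suppose that the player wants to play $f(\lambda)$ and instead plays $f(\lambda + \tau)$, for a symmetric random variable $\tau \in [-\epsilon,\epsilon]$, where $\epsilon \leq 1$. He learns $s = y + (\lambda + \tau)x$. We give two ways to build $\hat x$ such that $\E[\hat x] = x$ for all $z \in \cZ$.

(a) Suppose that $r_k \leq \epsilon$ and $\eta_k > 0$. Take $\tau$ uniform on $[-\epsilon,\epsilon]$. The only other point of $\{-1,1\} \times \R$ that is consistent with $s$ is $(-x, y')$, with $y' = y + 2(\lambda+\tau)x$. If $y' \notin \cY$, the player identifies $z$. Since $y'$ is uniform on an interval of length $4\epsilon \geq 4r_k$, this event has probability $q(z,\lambda) \geq \eta_k$. Set $\hat x = x/q(z,\lambda)$ on this event, and $\hat x = 0$ otherwise. Then $\E[\hat x] = x$ and $\E[\hat x^2] \leq 1/\eta_k$.

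(b) Suppose that $\eta_k r_k > 2\epsilon$. Take $\tau$ uniform on $\{-\epsilon,\epsilon\}$. Let $\Psi(y) \in [0, r_k)$ be the remainder of $y$ modulo $r_k$, and set:
\[
\hat x = -1 + \Psi(s - \lambda + \tau)/\tau .
\]
If $x = -1$, the argument of $\Psi$ is $y - 2\lambda$, so $\E[\hat x] = -1$. If $x = 1$, the argument is $y + 2\tau$. As $y \in \cY$, $\Psi$ has no jump on $[y - 2\epsilon, y + 2\epsilon]$, so $\E[\hat x] = -1 + 4\epsilon/(2\epsilon) = 1$. Moreover, $|\hat x| \leq 1 + r_k/\epsilon$.

In both cases $\hat z = (\hat x, s - \lambda \hat x)$ has mean $z$. For bounded $\lambda$, we have $\E\norm{\hat z}^2 \leq C \, \E[\hat x^2]$.

\paragraph{Upper bounds.}
Let $H : \R^2 \to \R$ be smooth with compact support, and equal to $x/y$ on $K$. Then $f \circ H$ has bounded second derivatives and agrees with $\phi$ on $K$. Use one of the two estimators, and let $\sigma^2 \geq 1$ bound $\E[\hat x^2]$. Let $m_t$ and $\hat m_t$ be the averages of the first $t$ moves and of their estimates. The player takes $\lambda_1 = 0$ and $\lambda_t = H(\hat m_{t-1})$.

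The moves are fixed in advance, so the $\hat z_t - z_t$ are martingale differences. This gives $\E[\hat m_t] = m_t$ and $\E\norm{\hat m_t - m_t}^2 \leq C\sigma^2/t$. Expand $f$ to second order around $\lambda_t$, and $f \circ H$ around $m_{t-1}$. The first-order terms have mean zero, so for $t \geq 2$:
\[
\norm{\E[f_t] - \phi(m_{t-1})} \leq C (\epsilon^2 + \sigma^2/t).
\]
Comparing with Follow-The-Leader, we get $V_T = O(T\epsilon^2 + \sigma^2 \log T)$.

For the first claim, take $\epsilon = T^{-1/(2+\gamma)}$. Estimator (a) with the smallest admissible $k$ gives $\sigma^2 = O(\epsilon^{-\beta})$. Estimator (b) with the largest admissible $k$ gives $r_k = O(\epsilon^{1/(1+\beta)})$ and $\sigma^2 = O(\epsilon^{-2\beta/(1+\beta)})$. The better of the two gives $\sigma^2 = O(\epsilon^{-\gamma})$, so $V_T = O(T^\alpha \log T)$.

For the second claim, let $4^{k_j} \leq T < 4^{k_{j+1}}$. Use (a) with $\epsilon = T^{-1/2}$ and $k = k_{j+1}$. Then $\sigma^2 \leq 200 \, b_T$, so $V_T = O(b_T \log T)$.

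\paragraph{Lower bound for the second claim.}
Take $x$ and $y$ independent and uniform on $\{-1,1\}$ and $\cY$, and take $g(x,y) = x$. This pair is blind at $(0,-1) \in \cU$. We have $J((\tau,1)) = |\cY \,\triangle\, (\cY + 2\tau)|/(2|\cY|)$, which tends to $0$ with $\tau$. The first part of Lemma \ref{lem-modulus} applies.

\paragraph{Lower bound for the first claim.}
Here the opponent stays away from the wide gaps, and he masks the narrow ones by putting extra mass next to them. Let $\epsilon = T^{-1/(2+\gamma)}$ with $T$ large, and let $L = \log_2(1/\epsilon)$. Let $n$ be the least integer with $r_n^{1+\beta} \leq \epsilon$, and let $I = [1/3, 1/3 + r_n/4]$.

For $k \leq n$, we have $d_k \geq r_k/12$ on $I$, so $I \cap G_k = \emptyset$. For $k > n$, $I$ lies in an interval of length $r_n$, which is a whole number of periods. So $|I \cap G_k| \leq 8\eta_k |I|$, and $|I \setminus \cY| \leq 0.08 |I|$. Let $\Lambda = \{k > n \mid r_k \geq \epsilon\}$, which has at most $L$ elements, and define:
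\[
\rho(y) = 1 + \frac1L \sum_{k \in \Lambda} \frac{r_k \epsilon}{(d_k(y) + \epsilon)^2}, \qquad \kappa(y) = \frac{\dist(y, \R \setminus I)}{|I|} .
\]
Each term of the sum has average at most $2$ over its period. Hence $A = \int_{I \cap \cY} \rho$ lies between $0.9|I|$ and $9|I|$. Set $\tilde\rho = \rho 1_{I \cap \cY}$ and $h = \kappa 1_{\cY}$.

Under $p$, let $x$ be a uniform sign, and let $y$ be independent of $x$ with density $\tilde\rho/A$. Take $g(x,y) = x \, h(y)/\rho(y)$. The best response to the mean of $p$ is $f_0 = (0,-1)$, and $J(f_0) = 0$. Since $\int h \geq |I|/4 - 0.04|I|$, we have $\norm{v} = A^{-1} \int h \geq 1/45$. So the pair is blind at $f_0$, with a constant $v_0$ that does not depend on $T$. Next:
\[
J((\tau,1)) = \frac{1}{2A} \int \frac{(h(y) - h(y + 2\tau))^2}{\tilde\rho(y) + \tilde\rho(y + 2\tau)} \, dy .
\]
The integral is over those $y$ for which at least one of the points $y$ and $y + 2\tau$ lies in $I \cap \cY$. This domain has measure at most $2|I|$, and the denominator is at least $1$ on it. There are two cases.
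\begin{itemize}
\item Neither point lies in $I \setminus \cY$. Then $h = \kappa$ at both points, and the integrand is at most $4\tau^2/|I|^2$.
\item One point lies in $I \cap G_k$ for some $k > n$. For each $k$, this concerns a set of measure at most $16\eta_k|I|$, on which the integrand is at most $1$. The other point lies in $I \cap \cY$ and satisfies $d_k \leq 2|\tau| + \epsilon$, because $\eta_k r_k \leq \epsilon$. So if $k \in \Lambda$, the integrand is also at most $4L(|\tau| + \epsilon)^2/(r_k \epsilon)$.
\end{itemize}
Adding these contributions:
\[
J((\tau,1)) \leq C \Big( 1 + \frac{\tau^2}{\epsilon^2} \Big) \Big( \frac{\epsilon^2}{r_n^2} + \sum_{k : \, r_k < \epsilon} r_k^\beta + L \sum_{k \in \Lambda} \epsilon \, r_k^{\beta - 1} \Big).
\]
In the last factor, the first two terms are $O(\epsilon^{2\beta/(1+\beta)})$ and $O(\epsilon^\beta)$. For $k \in \Lambda$, we have $\epsilon \leq r_k \leq \epsilon^{1/(1+\beta)}$, so $\epsilon \, r_k^{\beta-1} \leq \max(\epsilon^\beta, \epsilon^{2\beta/(1+\beta)}) = \epsilon^\gamma$. Therefore $J((\tau,1)) \leq C L^2 \epsilon^\gamma (1 + \tau^2/\epsilon^2)$.

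If $\norm{f - f_0} \leq 1/2$, then $f$ is a multiple of some $(\tau,1)$ with $|\tau| \leq 2\norm{f - f_0}$. Otherwise, $J(f) \leq 1 \leq 4\epsilon^{\gamma-2}\norm{f - f_0}^2$. So \eqref{eq-J} holds with $a = C L^2 \epsilon^\gamma$, and Lemma \ref{lem-tool} gives:
\[
V_T \geq c \min\big( \epsilon^{-\gamma}/L^2, \ T\epsilon^2 \big) = \Omega(T^\alpha/\log^2 T).
\]

\end{document}
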